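# The Capacity of a Market for Simultaneous Switchback Experiments: Carryover Externalities and Optimal Burst Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms run many switchback experiments on one market at once. The interventions interact, and their effects last for very different lengths of time. We determine which vectors of mean squared errors are jointly achievable. The answer is one explicit inequality, sharp up to constants that do not depend on the number of experiments, their carryover horizons, or the order of their interactions. The lower bound covers all adaptive designs and all estimators, and a non-adaptive design with unbiased estimators attains it. The inequality reveals an unavoidable externality: measuring a slow intervention precisely makes every faster one harder to measure. Externalities from different time scales do not accumulate, however, and only the largest must be paid. For non-adaptive designs and well-separated time scales we also find the exact asymptotic frontier. Its constant is $16\mathscr C^2\approx4.68$, where $\mathscr C$ is the Hörmander–Bernhardsson constant of Fourier analysis.

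## 1. Introduction

Consider a ride-hailing platform on which several teams share one city for two weeks. One team tests a matching rule whose effect settles within minutes. Another tests a driver incentive whose effect lingers for hours. Each team wants the global average treatment effect (GATE) of its own change, with the other changes held at the status quo.

Xiong, Chin and Taylor (2024) brought this setting into the study of switchback experiments. They decomposed the error of the Horvitz–Thompson estimator for one primary experiment, accounting for carryover, periodicity, correlated outcomes and independently designed simultaneous experiments. They then used historical data to choose among a list of candidate designs. Their decomposition contains a bias term that is generally nonzero when interventions interact.

A decomposition for one estimator does not say which errors are avoidable. A platform needs to know how much one market can reveal about all of its experiments together, and how to share the market among them. This paper answers both questions.

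### 1.1. Summary of Contributions

Let $a_k$ be the order of the smallest mean squared error (MSE) that experiment $k$ could reach alone. When events are plentiful, $a_k$ is its carryover horizon divided by the length of the experiment.

First, we characterize the *capacity region*, the set of jointly achievable error targets $(r_1,\dots,r_K)$ (Theorem 3.1). Call $p_k=a_k/r_k$ the share of the market that experiment $k$ requests. Suppose interactions involve at most $d$ experiments at a time. Let $P_k$ be the sum of the $d^2$ largest shares among experiments at least as slow as $k$. Up to constants, the targets are achievable if and only if

$$P_k\lesssim1\qquad\text{and}\qquad a_kP_k\lesssim\min_j r_j\qquad\text{for every }k.$$

The first condition limits crowding. The second is a *carryover externality*. A slow intervention hides long stretches of time from the other experiments, and no switching schedule or estimator recovers them.

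Second, we attain the whole region with a *burst switchback*. Experiments with similar horizons run together in bursts that arrive as a Poisson process. The other experiments discard the events near a burst and double the weight of the events just after it. This confines the damage from each time scale to its own frequency band, so any number of scales can coexist without even a logarithmic loss.

Third, we compute the externality exactly when the time scales are well separated (Theorem 3.2). The smallest possible MSE of the fastest experiment is

$$\big(16\mathscr C^2+o(1)\big)\max_{j<K}\frac{a_j^2}{r_j},\qquad\mathscr C=0.540928\ldots$$

### 1.2. Related Work

The closest work is Xiong et al. (2023, 2024), from which we take the continuous-time event model and the estimand. Most other optimality results for switchbacks concern a single intervention. Bojinov et al. (2023) find the minimax regular design for the Horvitz–Thompson estimator. Hu and Wager (2022) study burn-in under geometric mixing, and Guo and Liang (2026) optimize random-switch and cycle-switch designs. Hu (2026) optimizes random-duration designs by bounding the worst-case error with the peak of a spectral density. We use a bound of the same kind.

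Kandiros et al. (2026) study minimax risk over all designs and estimators for one contrast in a network experiment. Their upper and lower bounds do not match in general. We obtain matching bounds for a whole vector of competing contrasts in the temporal setting.

Without time, our estimands are main effects in the baseline parametrization of factorial designs (Mukerjee and Tang 2012). Hosseini (2026) and Wen et al. (2026) treat overlapping user-level experiments. The externality studied here has no counterpart in those models, because it comes from unequal carryover horizons.

Several of our tools are borrowed. Extrapolating a polynomial in the treatment probability follows Cortez et al. (2022), and Chebyshev-type extrapolation designs go back to Hoel and Levine (1964). The scale $d^2$ reflects the relation between degree and sensitivity in Nisan and Szegedy (1994). Minimax interpolation across a fixed gap is surveyed by Moklyachuk (2024). The constant $\mathscr C$ was computed by Hörmander and Bernhardsson (1993); see also Brevig et al. (2022), who discuss the duality we use.

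## 2. Problem Setup

A platform runs $K$ experiments on one market. We take the length of the experiment as the unit of time. An assignment is a vector $w=(w_1,\dots,w_K)$ of piecewise constant paths $w_k:[0,1]\to\{0,1\}$. The market outcome at time $t$ is $Y_t(w)$. It may vary with $t$ in any way, periodic or not.

There are $n$ events, at independent times $t_i$ with density $f$. Under the realized assignment $W$, event $i$ has outcome

$$Y^{(i)}=Y_{t_i}(W)+\varepsilon^{(i)}.$$

All functions are assumed measurable.

### 2.1. Estimands

Let $\mathbf 0$ denote global control. Let $\mathbf 1_k$ denote the assignment with intervention $k$ always on and all others always off. The GATE of experiment $k$ is

$$\delta_k=\int_0^1\delta_{k,t}\,f(t)\,dt,\qquad\delta_{k,t}=Y_t(\mathbf 1_k)-Y_t(\mathbf 0).$$

### 2.2. Designs and Post-Experiment Estimation

A *design* chooses $W(t)$ as a function of a random seed and of the events strictly before $t$. It is *non-adaptive* if it uses only the seed. The $K$ paths may be coordinated in any way.

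An *estimator* $\hat\delta_k$ is any function of the seed and the events. Our upper bounds use linear estimators

$$\hat\delta_k=\frac1n\sum_{i=1}^n\alpha_k(t_i)\,Y^{(i)},\tag{2.1}$$

where the weight function $\alpha_k$ depends only on the seed.

## 3. Analysis of Simultaneous Switchback Designs

Section 3.1 lists the assumptions, and Section 3.2 defines the quantities in the main results of Section 3.3. Section 3.4 gives the optimal design. Proofs are in the appendices.

### 3.1. Assumptions

**Assumption 3.1 (Events and errors).** The density satisfies $1/\kappa\le f\le\kappa$. Event times and errors are independent of the seed. Given the event times, the error vector has mean zero and covariance at most $\sigma^2I$, where $1\le\sigma^2\le n$.

Errors may be serially correlated, in which case $\sigma^2$ acts as a long-run variance.

**Assumption 3.2 (Carryover).** There are known horizons $1\ge h_1\ge\dots\ge h_K\ge0$ such that $Y_t(w)$ depends on $w_k$ only through the *window* $[t-h_k,t]\cap[0,1]$.

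Within the window, carryover can be nonlinear and non-monotone.

**Assumption 3.3 (Interactions).** For a known integer $d\ge2$, each $Y_t$ is a sum of functions that each depend on at most $d$ of the paths.

We need not know which experiments interact. Taking $d\ge K$ removes the restriction.

**Assumption 3.4 (Scale).** There is a function $\bar Y$ with $|Y_t(w)|\le\bar Y_t$ for all $t,w$, and $\int\bar Y_t^2f(t)\,dt\le1$.

Fix $f$, a design and estimators. Let $R_k$ be the supremum of $\mathbb E(\hat\delta_k-\delta_k)^2$ over outcome functions and error laws that satisfy these assumptions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

### 3.2. Experiment-Level Statistics

*Solo error.* Let $a_k=\max\{h_k,\sigma^2/n\}$, so that $a_1\ge\dots\ge a_K$.

*Share.* Given targets $r\in(0,1]^K$, let $p_k=a_k/r_k$ and $r_{\min}=\min_kr_k$.

*Load.* Let $P_k$ be the sum of the $d^2$ largest numbers among $p_1,\dots,p_k$, or of all of them if $k\le d^2$. The load of the targets is

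$$\Lambda(r)=\max_{1\le k\le K}\Big(1+\frac{a_k}{r_{\min}}\Big)P_k .$$

### 3.3. Main Results

**Theorem 3.1 (Capacity Region).** *There are constants $c,C>0$, depending only on $\kappa$, such that the following hold for every $r\in(0,1]^K$.*

*(a) If $\Lambda(r)\le1$, the non-adaptive design of Section 3.4 gives unbiased estimators with $R_k\le Cr_k$ for all $k$.*

*(b) If some design, possibly adaptive, and some estimators have $R_k\le cr_k$ for all $k$, then $\Lambda(r)\le1$. This holds even if the supremum defining $R_k$ is restricted to $|Y_t(w)|\le1$.*

The case $K=1$ confirms that $a_k$ is the order of the minimax error of an experiment run alone. The following corollary describes the cost of sharing.

**Corollary 3.1.** *(i) If all $R_k\le c$, then $R_jR_k\ge c^2a_j^2$ for all $j,k$.*

*(ii) Let $D=\min\{K,d^2\}$ and*

$$\lambda^*=D+\max_{j\le D}\sqrt{j\,a_j/a_K}.$$

*If $2\lambda^*a_1\le1$, the smallest achievable common slowdown $\max_kR_k/a_k$ is of order $\lambda^*$.*

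**Example 3.1 (One slow and one fast experiment).** Suppose the slow team attains its solo error, as it would aim to do with a conventional switchback. By part (i), the fast team's error is then at least of order $a_1$, however quickly it switches. Its slowdown is $a_1/a_2$. By part (ii), the best equal split slows both teams by $\sqrt{a_1/a_2}$.

**Example 3.2 (Many time scales).** Let the fastest experiment have $a_K=v/8$ and target $v$. Add any number of slow experiments with solo errors $2v,4v,8v,\dots$ and targets $r_j=8a_j^2/v\le1$. Then $\Lambda(r)\le1$. By part (i), each slow experiment gets the best order it could have if it were the only slow experiment.

**Remark 3.1 (Additive effects).** If $d=1$, all solo errors are achievable at once (see the end of Appendix B.3). Thus pairwise interactions already create the externality.

We now turn to exact constants. Write $\hat\varphi(x)=\int\varphi(u)e^{-2\pi iux}du$ and define

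$$\mathscr C=\sup\Big\{\Big|\int\varphi\Big|:\ \varphi\in C_c^\infty(-\tfrac12,\tfrac12),\ \|\hat\varphi\|_1\le1\Big\}.\tag{3.1}$$

This is the norm of point evaluation on integrable entire functions of exponential type at most $\pi$. Hörmander and Bernhardsson (1993) showed that $0.5409288219\le\mathscr C\le0.5409288220$.

**Theorem 3.2 (Exact Frontier).** *Fix $K\ge2$ and $d\ge2$, and let $f$ be uniform. Consider a sequence of problems with targets $r_1,\dots,r_{K-1}$, and put $\Delta=\max_{j<K}a_j^2/r_j$. Suppose that for every $j<K$,*

$$a_{j+1}/a_j\to0,\qquad r_j\to0,\qquad\Delta/r_j\to0,\qquad a_K/\Delta\to0.$$

*Over all non-adaptive designs and all estimators with $R_j\le r_j$ for $j<K$,*

$$\inf R_K=\big(16\mathscr C^2+o(1)\big)\Delta .$$

For two experiments the frontier is the hyperbola $r_1R_2\sim16\mathscr C^2h_1^2$. It applies whenever $h_1\ll r_1\ll1$ and the externality dominates the fast experiment's solo error.

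The optimal design turns slow intervention $j$ on in about $1/r_j$ Poisson pulses, each barely longer than $h_j$. Each pulse hides an interval of length about $2h_j$. With a constant effect of size $2$, plain inverse-probability weighting of the remaining times has variance about $16\sum_ja_j^2/r_j$. Optimal reweighting turns this sum into a maximum and multiplies it by $\mathscr C^2\approx0.29$.

### 3.4. The Burst Switchback

*Slots.* A slot for experiment $k$ is an interval $[x,x+\ell)$ with $\ell\ge h_k$. If the slot *fires*, intervention $k$ is on during $[x-h_k,x+\ell)$. Consider a row of adjacent equal slots that fire independently with probability $\pi$. The window at $t$ is affected only by the slot containing $t$ and its neighbors in the row. Let $\nu\le3$ count these slots, and set

$$U(t)=\frac{\mathbb 1\{\text{the slot containing }t\text{ fires}\}}{\pi},\qquad V(t)=\frac{\mathbb 1\{\text{none of the }\nu\text{ slots fires}\}}{(1-\pi)^\nu}.\tag{3.2}$$

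Both weights have mean one. The weight $U$ selects a fully treated window, and $V$ selects a fully untreated one.

*Layers.* Let $v=r_{\min}$ and $L_s=2^sv$. Layer $0$ contains the experiments with $a_k\le v$. Layer $s\ge1$ contains those with $L_{s-1}<a_k\le L_s$. Let $H_s$ consist of the $d^2$ members of layer $s$ with the largest shares, or all members if there are fewer. Call these *heavy* and the rest *light*. For $k$ in layer $s$, put $u_k=2^{s-2}p_k$.

*Doses.* Let $\theta_i=(2i-1)\pi/(12d)$ for $i=1,\dots,12d$. Draw $i$ with probability $1/(144d^2\sin^2(\theta_i/2))$, and set

$$X=\tfrac12\sin^2(\theta_i/2),\qquad Q=2(-1)^{i+1}\sin\big((2i-1)\pi/4\big).\tag{3.3}$$

Lemma A.3 shows that these probabilities sum to one.

*Bursts.* Each nonempty layer $s$ has an independent Poisson process of bursts on $\mathbb R$, with rate $\lambda_s=\eta_s/L_s$, where $\eta_s=2^{-s}/12$. A burst at $\tau$ proceeds as follows.

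1. It draws its own copy $(X_\tau,Q_\tau)$ of (3.3).
2. For each $k$ in the layer, it divides its *cell* $[\tau,\tau+L_s)$ into $\lfloor L_s/a_k\rfloor$ equal slots. Their length $\ell_k$ lies in $[a_k,2a_k]$.
3. The slots fire independently, with probability $u_k$ if $k$ is heavy and $X_\tau$ if $k$ is light.

An intervention is off unless some fired slot turns it on. Only the part of this schedule in $[0,1]$ is implemented. Write $U_{k,\tau}$ and $V_{k,\tau}$ for the weights (3.2) in burst $\tau$.

*Estimator.* Let $g=\mathbb 1_{[-1,2)}-\mathbb 1_{[2,5)}$ and

$$\Omega(t)=\prod_s\ \prod_{\tau\text{ in layer }s}\Big(1-g\big((t-\tau)/L_s\big)\Big).$$

Each factor is $0$ near its burst, $2$ on an equally long stretch afterwards, and $1$ elsewhere. Let $\Omega^{-\tau}$ omit the factor of burst $\tau$. For $k$ in layer $s$, use (2.1) with

$$\alpha_k(t)=\frac1{\eta_s}\sum_{\tau}Q_\tau\,\big(U_{k,\tau}(t)-V_{k,\tau}(t)\big)\prod_{j\in H_s\setminus\{k\}}V_{j,\tau}(t)\ \Omega^{-\tau}(t).\tag{3.4}$$

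The sum runs over bursts of layer $s$ whose cell contains $t$. The factor $U-V$ forms the contrast of interest. The remaining factors remove the other interventions: $Q$ removes the light ones, the product of $V$'s removes the heavy ones, and $\Omega^{-\tau}$ removes all other bursts.

### 3.5. Approximate Horizons and Interactions

The same procedure tolerates small violations of the model.

**Corollary 3.2.** *Suppose Assumption 3.1 holds and $\Lambda(r)\le1$. If $Y$ is uniformly within $\epsilon$ of a function satisfying Assumptions 3.2–3.4, the burst switchback has $\mathbb E(\hat\delta_k-\delta_k)^2\lesssim r_k+\epsilon^2$ for all $k$.*

For example, suppose that changing $w_k$ before time $t-u$ moves $Y_t$ by at most $e^{-u/m_k}$. Truncating the paths shows that the corollary applies with $h_k=\min\{1,m_k\log(K/\epsilon)\}$.

## 4. Discussion and Conclusion

Theorem 3.1 gives a platform an admission rule. Each team states a horizon and a target error, and the load determines, up to constants, whether the requests fit. A slow experiment uses more of the market than its share suggests. When it runs beside precise fast experiments, it should be switched on rarely. Adapting the design to incoming outcomes can enlarge the region by at most a constant factor.

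The results have limits. The constants in Theorem 3.1 are large and have not been optimized. The exact frontier is proved only for non-adaptive designs, uniform density and separated scales. The risks are worst cases over time-varying effects, so reliable knowledge that effects are stable could reduce them. Finally, the horizons and the interaction order are inputs. The cumulative effect curves that Xiong et al. (2024) estimate from past experiments are a natural source for the horizons.

## Appendix A. Supplementary Theoretical Results

We use two standard facts about a Poisson process $\Pi$ of rate $\lambda$ (Last and Penrose 2017). For bounded, compactly supported $\psi$,

$$\mathbb E\prod_{\tau\in\Pi}(1+\psi(\tau))=\exp\Big(\lambda\int\psi\Big).$$

The *Mecke formula* states that

$$\mathbb E\sum_{\tau\in\Pi}\Phi(\tau,\Pi\setminus\{\tau\})=\lambda\int\mathbb E\,\Phi(\tau,\Pi)\,d\tau$$

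for nonnegative or integrable $\Phi$. It also holds when the points carry independent marks.

**Lemma A.1 (Sampling and local dependence).**

*(i) For a non-adaptive design with $\sup_t\mathbb E\alpha_k(t)^2\le A$, let $Z=\int\alpha_k(t)Y_t(W)f(t)\,dt$. Then $\mathbb E[\hat\delta_k\mid\mathrm{seed}]=Z$ and $\mathbb E(\hat\delta_k-Z)^2\le2a_KA$.*

*(ii) Let $\mathbb E\Phi(t)^2\le A\bar Y_t^2$. Suppose that, given a $\sigma$-field $\mathcal G$, the variables $\Phi(t)$ and $\Phi(t')$ are uncorrelated when $|t-t'|>\ell$. Then $\mathbb E\operatorname{Var}(\int\Phi f\mid\mathcal G)\le2\kappa\ell A$.*

*Proof.* (i) Sampling the event times contributes at most $A/n$. The errors contribute at most $\sigma^2A/n$. The two contributions are uncorrelated, and $\sigma\ge1$.

(ii) Bound each conditional covariance by the average of the two conditional variances, and integrate over $|t-t'|\le\ell$. ∎

**Lemma A.2 (Poisson products).** *Let $\Pi_s$ be finitely many independent Poisson processes with rates $\lambda_s$. Let $g_s$ be real, bounded and compactly supported, with $\int g_s=0$. Put*

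$$\Omega(t)=\prod_s\prod_{\tau\in\Pi_s}(1-g_s(t-\tau)),\qquad\gamma=\sum_s\lambda_s\|g_s\|_2^2,\qquad\Theta=\sup_x\sum_s\lambda_s|\hat g_s(x)|^2 .$$

*Then $\mathbb E\Omega(t)=1$ and $\mathbb E\Omega(t)^2=e^\gamma$. For every $\varphi\in L^2[0,1]$,*

$$\operatorname{Var}\Big(\int\Omega\varphi\Big)\le e^\gamma\,\Theta\,\|\varphi\|_2^2 .$$

*Proof.* The product formula gives $\mathbb E\Omega(t)=1$ and $\mathbb E\,\Omega(t)\Omega(t+u)=e^{q(u)}$, where

$$q(u)=\sum_s\lambda_s\int g_s(y)g_s(y+u)\,dy .$$

The transform $\hat q=\sum_s\lambda_s|\hat g_s|^2$ takes values in $[0,\Theta]$ and has integral $q(0)=\gamma$. The transform of $q^m$ is the $m$-fold convolution of $\hat q$, so it is at most $\Theta\gamma^{m-1}$. Summing the exponential series shows that the covariance function $e^q-1$ has transform at most $\Theta e^\gamma$. Plancherel's theorem finishes the proof. ∎

**Lemma A.3 (Extrapolation).** *The law in (3.3) is a probability distribution, with $|Q|=\sqrt2$ and $1/(288d^2)\le X\le1/2$. Every polynomial $P$ of degree at most $3d$ satisfies $\mathbb E[QP(X)]=P(0)$.*

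*Proof.* The formula of Riesz (1914) states that a trigonometric polynomial $\Psi$ of degree at most $N$ satisfies

$$\Psi'(0)=\frac1{4N}\sum_{i=1}^{2N}\frac{(-1)^{i+1}\Psi(\theta_i)}{\sin^2(\theta_i/2)},\qquad\theta_i=\frac{(2i-1)\pi}{2N}.$$

Take $N=6d$. The choice $\Psi(\theta)=\sin N\theta$ shows that the probabilities sum to one. The choice $\Psi(\theta)=\sin(3d\theta)\,P(\frac12\sin^2(\theta/2))$ gives the identity. The lower bound on $X$ follows from $\sin(\pi/(24d))\ge1/(12d)$. ∎

**Lemma A.4 (A peaked polynomial).** *There are an integer $N_0\ge d^2/27$ and a polynomial $G$ with $G(0)=1$ and $0\le G(i)\le1/(2i)$ for $i=1,\dots,N_0$. In particular,*

$$\sum_{i=0}^{N_0}G(i)^2\le\tfrac32 .$$

*If $d\le3$, then $N_0=1$ and $\deg G=1$. If $d\ge4$, then $1+3\deg G\le d$.*

*Proof.* For $d\le3$ take $G(x)=1-x$. Otherwise let $m=\lceil d/3\rceil$ and $N_0=\lfloor m^2/2\rfloor\ge m^2/3$. Define $G$ by the Fejér kernel,

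$$G(N_0\sin^2\phi)=\frac{\sin^2m\phi}{m^2\sin^2\phi}.$$

This is a polynomial of degree $m-1$, and $G(i)\le N_0/(m^2i)$. ∎

**Lemma A.5 (Testing).** *Suppose an estimator has MSE at most $\rho$ under each of two priors. Suppose the estimand has variance at most $\rho'$ under each, and its two means differ by at least $\sqrt{32(\rho+\rho')}$. Then the Kullback–Leibler (KL) divergence between the two laws of the data is at least $1/2$.*

*Proof.* Threshold the estimator at the midpoint of the two means. By Chebyshev's inequality, each error probability is at most $1/4$. The total variation distance is therefore at least $1/2$, and Pinsker's inequality applies. ∎

**Lemma A.6 (Near-optimal kernel).** *For every $\epsilon>0$ there is a real, bounded, compactly supported $g$ with $g=1$ on $[-\frac12,\frac12]$, $\int g=0$ and $\|\hat g\|_\infty\le\mathscr C+\epsilon$.*

*Proof.* Fix $l>1$. By rescaling (3.1) and applying the Hahn–Banach theorem, there is $\mu$ with $\|\mu\|_\infty\le l\mathscr C$ such that

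$$\int\varphi=\int\mu(x)\hat\varphi(-x)\,dx\qquad\text{for all }\varphi\in C_c^\infty(-l/2,l/2).$$

Let $\psi$ be a smooth probability density supported in $(-\frac{l-1}2,\frac{l-1}2)$. Define $g_0$ by $\hat g_0=\mu\hat\psi$. Then $g_0$ is bounded. Taking $\varphi=\psi(u-\cdot)$ shows that $g_0(u)=1$ for $|u|\le\frac12$.

Let $g_1(u)=(1-|u|/B)_+\operatorname{Re}g_0(u)$. The triangular factor has a probability density as its transform, so $\|\hat g_1\|_\infty\le l\mathscr C$.

Let $g_2=g_1-g_1*\omega$, where $\omega$ is the triangular probability density on $[-B',B']$. Then $\int g_2=0$. Since $0\le\hat\omega\le1$, we have $\|\hat g_2\|_\infty\le l\mathscr C$.

Finally, $e=(1-g_2)\mathbb 1_{[-1/2,1/2]}$ satisfies $\|e\|_1\le1/B+\|g_1\|_1/B'$. The function $g=g_2+e-e(\cdot-2)$ equals $1$ on $[-\frac12,\frac12]$, has integral zero, and has $\|\hat g\|_\infty\le l\mathscr C+2\|e\|_1$. Choose $l$ near $1$, then $B$ large, then $B'$ large. ∎

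## Appendix B. Proof of Main Results

### B.1. Proof of Theorem 3.1(a)

Fix $k$ in layer $s$. We first show that

$$\sum_{j\in H_s}p_j\le2^{1-s}.\tag{B.1}$$

For $s=0$ this follows from $P_K\le1$. For $s\ge1$, let $i$ be the largest index in the layer. The sum is at most $P_i\le v/a_i<2^{1-s}$.

By (B.1), $\sum_{j\in H_s}u_j\le1/2$, and each light experiment has $u_j\le1/(2d^2)$. By Lemma A.3, the firing probability of $k$ therefore always lies in $[u_k/144,\,1/2]$. Also

$$L_s/\eta_s=12\cdot4^sv\le48r_k.\tag{B.2}$$

Indeed, $r_k\ge v$ always, and $r_k=a_k/p_k\ge4^{s-1}v$ when $s\ge1$.

A burst $\tau'$ of layer $s'$ can affect a window at $t$ only if $t-\tau'\in[-L_{s'},2L_{s'})$. In that case its factor in $\Omega(t)$ vanishes. Hence at most one term of (3.4) is nonzero. If the term of $\tau$ is nonzero, then $Y_t(W)=Y_t(W^\tau)$, where $W^\tau$ is the assignment generated by $\tau$ alone.

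Let $\beta(t)$ be (3.4) with the factor $U_{k,\tau}-V_{k,\tau}$ deleted. For our design, Lemma A.2 applies with $g_s=g(\cdot/L_s)$ and $\gamma=6\sum_s\eta_s\le1$. Moreover $\prod_{j\in H_s}(1-u_j)^{-3}\le8$. Since $\lambda_sL_s=\eta_s$, the Mecke formula gives

$$\mathbb E\beta(t)^2\lesssim\frac1{\eta_s},\qquad\mathbb E\alpha_k(t)^2\lesssim\frac1{\eta_su_k}=\frac{48}{p_k}.\tag{B.3}$$

By Lemma A.1(i), $\mathbb E(\hat\delta_k-Z)^2\lesssim a_K/p_k\le r_k$. We remove the randomness in $Z$ in three steps.

**Step 1: the slots of experiment $k$.** Let $\mathcal G$ contain the whole seed except the firing indicators of $k$. Given $\mathcal G$, the values of $\alpha_k(t)Y_t(W)$ at times more than $3\ell_k$ apart depend on disjoint sets of independent indicators. Lemma A.1(ii) and (B.3) give

$$\mathbb E\operatorname{Var}(Z\mid\mathcal G)\lesssim\ell_k/p_k\le2r_k .$$

Let $D_t(w)$ be the value of $Y_t$ with $w_k$ replaced by the constant $1$, minus its value with $w_k$ replaced by $0$. By (3.2),

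$$Z_1:=\mathbb E[Z\mid\mathcal G]=\int\beta(t)D_t(W)f(t)\,dt .$$

**Step 2: the rest of layer $s$.** Let $\mathcal H\subset\mathcal G$ be generated by the burst times of the other layers. Let $\Omega'$ be the product of their factors in $\Omega$. Given $\mathcal H$, the variable $\beta(t)D_t(W)$ depends only on the marked bursts of layer $s$ in $(t-5L_s,t+L_s]$. Since $|D_t|\le2\bar Y_t$, Lemma A.1(ii), (B.2) and (B.3) give

$$\mathbb E\operatorname{Var}(Z_1\mid\mathcal H)\lesssim L_s/\eta_s\lesssim r_k .$$

To find the conditional mean, fix a burst $\tau$ whose cell contains $t$. For a dose $x$, put

$$P(x)=\mathbb E\Big[D_t(W^\tau)\prod_{j\in H_s\setminus\{k\}}V_{j,\tau}(t)\ \Big|\ \text{light slots fire with probability }x\Big].$$

The weights $V_{j,\tau}$ set the other heavy interventions to control. By Assumptions 3.2 and 3.3, $D_t(W^\tau)$ is a sum of terms that each involve at most $d-1$ other experiments, through at most three indicators apiece. So $P$ is a polynomial of degree at most $3(d-1)$. At $x=0$ no light slot fires, so $P(0)=\delta_{k,t}$.

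Lemma A.3 gives $\mathbb E[Q_\tau P(X_\tau)]=\delta_{k,t}$. The product of the layer-$s$ factors of $\Omega$ has mean one. The Mecke formula now yields

$$Z_2:=\mathbb E[Z_1\mid\mathcal H]=\int\Omega'(t)\,\delta_{k,t}\,f(t)\,dt .$$

**Step 3: the other layers.** By Lemma A.2, $\mathbb EZ_2=\delta_k$, so the estimator is unbiased. Since $|\hat g(x)|\lesssim\min\{|x|,1/|x|\}$,

$$\sum_{s'}\lambda_{s'}L_{s'}^2|\hat g(L_{s'}x)|^2\le\frac v{12}\sum_{s'\ge0}|\hat g(2^{s'}vx)|^2\lesssim v$$

uniformly in $x$. Also $\int\delta_{k,t}^2f(t)^2dt\le4\kappa$. Lemma A.2 gives $\operatorname{Var}Z_2\lesssim v\le r_k$.

Adding the four variance components proves $R_k\lesssim r_k$. ∎

### B.2. Proof of Theorem 3.1(b)

Put $\rho_j=cr_j$, so that $R_j\le\rho_j\le c$. We take $c$ small, and no implied constant below depends on it. Write $F(I)=\int_If$. We reveal the event times in advance, which can only help the platform.

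Take $N_0$ and $G$ from Lemma A.4. We prove that every nonempty set $S$ of at most $N_0$ experiments, and every $k$, satisfy

$$\sum_{j\in S}\frac{a_j}{\rho_j}\lesssim1,\qquad\Big(\min_{j\in S}a_j\Big)\sum_{j\in S}\frac{a_j}{\rho_j}\lesssim\rho_k.\tag{B.4}$$

This suffices. The indices that define $P_l$ are at most $l$, and they split into at most $27$ such sets. So (B.4) gives $P_l\lesssim c$ and $a_lP_l/r_{\min}\lesssim c^2$ for every $l$. Hence $\Lambda(r)\le1$ for small $c$.

For $j\in S$, define the *gate*

$$\Gamma_j(t)=w_j(t)\,G\Big(\sum_{i\in S,\,i<j}w_i(t)\Big)^2 .$$

The indices $j$ with $w_j(t)=1$ give distinct arguments of $G$. Therefore $\sum_j\Gamma_j(t)\le3/2$ for every assignment.

**Step 1: measurement noise.** Take independent $N(0,\sigma^2)$ errors. Compare $Y\equiv0$ with $Y_t=\sqrt{32\rho_j}\,\Gamma_j(t)$, under which $\delta_j=\sqrt{32\rho_j}$. The chain rule for KL divergence and Lemma A.5 give

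$$\frac{16\rho_j}{\sigma^2}\,\mathbb E_{Y\equiv0}\sum_{i=1}^n\Gamma_j(t_i)\ge\frac12 .$$

Dividing by $\rho_j$ and summing over $j$ yields

$$\sum_{j\in S}\frac{\sigma^2/n}{\rho_j}\le48.\tag{B.5}$$

From now on the errors are zero. In Steps 2–5 we assume that $h_j>0$ for all $j\in S$.

**Step 2: one experiment alone.** Let $b_j$ be the power of $1/2$ in $(h_j/4,h_j/2]$. Divide $[0,1)$ into half-open *$j$-blocks* of length $b_j$. These partitions are nested, and they get finer as $j$ increases. Write $I^+$ for the block after $I$. Sums over blocks omit the last one. Let $z_i(I)$ indicate that $w_i=1$ throughout $I$.

Consider the prior

$$Y_t=\chi_Iz_j(I)+\chi'_I(1-z_j(I))\qquad(t\in I^+),$$

with $Y_t=0$ on the first block. Here and below, all variables $\chi,\chi',\xi$ are independent and uniform on $[-1,1]$. Any design reveals at most one of $\chi_I,\chi'_I$, and which one is decided before $I^+$ begins. The Bayes risk for $\delta_j$ is thus at least $\frac13\sum_IF(I^+)^2$. Hence

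$$\rho_j\gtrsim b_j.\tag{B.6}$$

**Step 3: a common prior.** An adaptive design could detect a prior tailored to one experiment. We therefore build a single prior that serves all of them. For a $j$-block $I$, define

$$s_j(I)=z_j(I)\,G\big(N_j(I)\big),\qquad N_j(I)=\sum_{i\in S,\,i<j}z_i(I).$$

Let $b=\min_{j\in S}b_j$. For a block $J$ of length $b$, let $N(J)=\sum_{i\in S}z_i(J)$. Given $\epsilon_j\in[0,1/4]$, put

$$O_{j,I}=\xi_{j,I}+\epsilon_j\,s_j(I)\,(1-\xi_{j,I}^2),\qquad O_J=\chi_J\,G(N(J))+\chi'_J .$$

Fix $k\notin S$, and define

$$Y_t(w)=\frac14\sum_{j\in S}\Gamma_j(t)\sum_I\mathbb 1\{t\in I^+\}\,O_{j,I}+\frac14\,w_k(t)\sum_J\mathbb 1\{t\in J^+\}\,O_J.\tag{B.7}$$

If $S$ contains every experiment, omit the last term.

Every realization of (B.7) is admissible:

- Since $|O_{j,I}|\le1$ and $|O_J|\le2$, we have $|Y_t|\le1$.
- The term for $j$ looks back at most $2b_j\le h_j$ and involves only experiments $i\le j$. The last term looks back at most $2b$ on $S$ and uses only the current value of $w_k$. So Assumption 3.2 holds.
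- If $d\ge4$, the interaction order is at most $1+3\deg G\le d$. If $d\le3$, then $S$ is a singleton and the order is at most $2$.

We help the platform further by announcing each $O_{j,I}$ and each $O_J$ at the end of its block. The observed outcomes are functions of this transcript. The coefficients $s_j(I)$ and $G(N(J))$ are determined by the part of the transcript before the corresponding announcement.

Let $\mathbb P_0$ be the law when all $\epsilon_j=0$. Define $e_j=b_j\sum_I\mathbb E_0\,s_j(I)^2$. We claim that

$$\sum_{j\in S}e_j\le\frac32\,b\sum_J\mathbb P_0\big(N(J)\ge1\big)\le\frac32.\tag{B.8}$$

Fix a finest block $J$, and let $I_j$ be the $j$-block containing it. Suppose $i<j$ and $z_i(I_i)=z_j(I_j)=1$. Since $I_j\subset I_i$, every experiment counted in $N_i(I_i)$ is counted in $N_j(I_j)$, and so is $i$. Hence $N_j(I_j)>N_i(I_i)$.

The nonzero terms of $\sum_js_j(I_j)^2$ therefore have distinct arguments of $G$, and the sum is at most $3/2$. The sum vanishes if $N(J)=0$. Multiplying by $b$ and summing over $J$ proves (B.8).

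**Step 4: each experiment needs its share.** Let $\mathbb P_j$ be the law when $\epsilon_j=C_1\sqrt{\rho_j}$ and all other $\epsilon_i$ are zero. From (B.7),

$$\delta_j=\frac14\sum_IF(I^+)\big(\xi_{j,I}+\epsilon_j(1-\xi_{j,I}^2)\big).$$

Its mean is zero under $\mathbb P_0$ and at least $\epsilon_j/(12\kappa)$ under $\mathbb P_j$. Its variance under both is at most $\kappa b_j$, which is $\lesssim\rho_j$ by (B.6). So Lemma A.5 applies for a large enough $C_1=C_1(\kappa)$. We have $\epsilon_j\le1/4$ when $c$ is small.

For $y\in[0,1/4]$, the map $\psi(\xi)=\xi+y(1-\xi^2)$ is an increasing bijection of $[-1,1]$. A change of variables gives

$$\mathrm{KL}\big(\text{law of }\xi\,\big\|\,\text{law of }\psi(\xi)\big)=\mathbb E[\psi'\log\psi']\le\mathbb E[\psi'(\psi'-1)]=\tfrac43y^2 .$$

Applying the chain rule to the transcript gives

$$\tfrac12\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac43\,\epsilon_j^2\,e_j/b_j .$$

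Consequently

$$e_j\gtrsim h_j/\rho_j.\tag{B.9}$$

**Step 5: that share is hidden from experiment $k$.** Under $\mathbb P_0$,

$$\delta_k=\frac14\sum_JF(J^+)(\chi_J+\chi'_J).$$

The likelihood of the transcript factorizes over the announcements. Given the transcript, the pairs $(\chi_J,\chi'_J)$ are therefore independent, and each is conditioned only on its own linear equation for $O_J$.

Suppose $N(J)\ge1$, so that $y=G(N(J))\in[0,\frac12]$. Given the past, the event $|O_J|\le\frac12$ has probability $\frac12$. On this event the likelihood is constant in $\chi_J$, so $\chi_J$ remains uniform. Then $\chi_J+\chi'_J=O_J+(1-y)\chi_J$ has posterior variance at least $1/12$. By (B.8) and (B.9),

$$\rho_k\ge\frac1{16}\cdot\frac{b^2}{\kappa^2}\cdot\frac1{24}\sum_J\mathbb P_0\big(N(J)\ge1\big)\gtrsim b\sum_{j\in S}e_j\gtrsim\Big(\min_{j\in S}h_j\Big)\sum_{j\in S}\frac{h_j}{\rho_j}.\tag{B.10}$$

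**Step 6: conclusion.** Apply (B.8) and (B.9) to the members of $S$ with $h_j>0$. This gives $\sum_{j\in S}h_j/\rho_j\lesssim1$. Together with (B.5), it proves the first inequality in (B.4). In particular $\rho_k\gtrsim a_k$ for every $k$.

If $\min_{j\in S}a_j\le a_k$, the second inequality follows from the first. Otherwise $k\notin S$ and $a_j=h_j>0$ for all $j\in S$, so the second inequality is (B.10). ∎

### B.3. Proofs of the Corollaries

*Corollary 3.1.* For (i), apply Theorem 3.1(b) to $r_k=R_k/c$ and use $P_j\ge p_j$. For (ii), take $r_k=\lambda a_k$. Then

$$\Lambda(r)=\max_{j\le D}\Big(\frac j\lambda+\frac{j\,a_j}{\lambda^2a_K}\Big).$$

This is at most $1$ for $\lambda=2\lambda^*$ and exceeds $1$ for $\lambda=\lambda^*/3$. ∎

*Corollary 3.2.* Replacing $Y$ by the approximating function changes $\delta_k$ by at most $2\epsilon$. It changes $\hat\delta_k$ by at most $\epsilon\bar\alpha$, where $\bar\alpha=n^{-1}\sum_i|\alpha_k(t_i)|$.

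Repeat Appendix B.1 with $|\alpha_k(t)|$ in place of $\alpha_k(t)Y_t(W)$. The conditional means in Steps 1 and 2 become $2|\beta(t)|$ and $2\sqrt2\,\Omega'(t)$. The same variance bounds apply. Hence $\mathbb E\bar\alpha^2\lesssim1+r_k\le2$. ∎

*Remark 3.1.* Give each experiment an independent row of slots of length $a_k$ that fire with probability $1/2$, and use $\alpha_k=U-V$. Under additivity, the conditional mean of $\hat\delta_k$ given the other paths is $\delta_k$. Lemma A.1 gives $R_k\lesssim a_k$. ∎

### B.4. Proof of Theorem 3.2

For $j<K$ the hypotheses imply that $a_j=h_j$ eventually. They also imply $h_j/r_j\to0$, because $(a_j/r_j)^2\le\Delta/r_j$. Fix a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on $\epsilon$ and $K$.

**Upper bound.** For $j<K$, take independent Poisson processes $\Pi_j$ with rates $\lambda_j=(1+\epsilon)/r_j$. Each $\tau\in\Pi_j$ turns intervention $j$ on during $[\tau-h_j,\tau+\epsilon h_j)$. This pulse affects outcomes only in an interval of length $L_j=(2+\epsilon)h_j$ centered at $\tau+\epsilon h_j/2$. With $g$ from Lemma A.6, define

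$$\Omega_j(t)=\prod_{\tau\in\Pi_j}\Big(1-g\Big(\frac{t-\tau-\epsilon h_j/2}{L_j}\Big)\Big),\qquad\Xi_j(t)=\frac{\#\{\tau\in\Pi_j:\tau\le t<\tau+\epsilon h_j\}}{\epsilon\lambda_jh_j}.$$

Both have mean one. The window of $j$ is fully untreated if $\Omega_j(t)\ne0$, and fully treated if $\Xi_j(t)\ne0$.

Give experiment $K$ an independent row of slots of length $a_K$ that fire with probability $1/2$, with weights $U,V$. Write $\Omega=\prod_{j<K}\Omega_j$, and let $\Omega_{-j}$ omit the factor $\Omega_j$. Use

$$\alpha_K=(U-V)\,\Omega,\qquad\alpha_j=V\,(\Xi_j-\Omega_j)\,\Omega_{-j}\quad(j<K).$$

In Lemma A.2 we have $\gamma=O(\sum_j\lambda_jh_j)\to0$. The function $\hat g$ is continuous and vanishes at $0$ and at infinity, and the scales $L_j$ separate. So for each $\eta>0$, eventually no $x$ has $|\hat g(L_jx)|>\eta$ for two different $j$. Therefore

$$\Theta=\sup_x\sum_{j<K}\lambda_jL_j^2|\hat g(L_jx)|^2\le(1+\epsilon)(2+\epsilon)^2\big((\mathscr C+\epsilon)^2+o(1)\big)\Delta .$$

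We have $\mathbb E\alpha_K(t)^2=O(1)$ and $\mathbb E\alpha_j(t)^2=O(r_j/h_j)$. By Lemma A.1, the events and the slots of $K$ contribute $O(a_K)=o(\Delta)$ to the variance of $\hat\delta_K$. They contribute $O(a_Kr_j/h_j)=o(r_j)$ to the variance of $\hat\delta_j$.

Given the Poisson processes, the conditional means of $\hat\delta_K$ and $\hat\delta_j$ are

$$\int\Omega\,\delta_{K,t}\,dt\qquad\text{and}\qquad\int\Xi_j\Omega_{-j}\,Y_t(\mathbf 1_j)\,dt-\int\Omega\,Y_t(\mathbf 0)\,dt .$$

So all estimators are unbiased. Since $\int\delta_{K,t}^2\,dt\le4$, Lemma A.2 gives

$$R_K\le\big(4(1+\epsilon)(2+\epsilon)^2(\mathscr C+\epsilon)^2+o(1)\big)\Delta .$$

It remains to check the constraints. For a fixed function $\varphi$, we have $\int\Xi_j\varphi=\lambda_j^{-1}\sum_{\tau\in\Pi_j}\bar\varphi(\tau)$, where $\bar\varphi$ is a moving average of $\varphi$. Its variance is $\|\bar\varphi\|_2^2/\lambda_j\le\|\varphi\|_2^2/\lambda_j$. Conditioning on $\Omega_{-j}$ and using Lemma A.2,

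$$\operatorname{Var}\int\Xi_j\Omega_{-j}Y_t(\mathbf 1_j)\,dt\le\frac{e^\gamma}{\lambda_j}+O(\Delta),\qquad\operatorname{Var}\int\Omega\,Y_t(\mathbf 0)\,dt=O(\Delta).$$

As $\Delta=o(r_j)$, we get $R_j\le(1+o(1))\,r_j/(1+\epsilon)\le r_j$ eventually. Letting $\epsilon\to0$ proves the upper bound.

**Lower bound.** Take any sequence of non-adaptive designs and estimators that meet the constraints. Let $j$ attain the maximum in $\Delta$, and write $h=h_j$ and $r=r_j$. Set the errors to zero and reveal the whole path $t\mapsto Y_t(W)$.

Fix $B>2$. Place $M=\lfloor1/(Bh)\rfloor$ disjoint blocks of length $Bh$ in $[0,1]$. The *core* of a block is the block with length $h$ removed from each end. Let $A(w)$ be the set of times at which the window of $j$ is fully treated. Let $N$ count the cores that meet $A(W)$. The law of $N$ does not depend on $Y$, because the design is non-adaptive.

*The slow experiment must visit about $1/r$ cores.* Draw $\vartheta\sim\mathrm{Beta}(m,m)$. Given $\vartheta$, draw independent signs $\xi_1,\dots,\xi_M$, each equal to $1$ with probability $\vartheta$. Let $Y_t(w)=\xi_i$ if $t$ lies in both core $i$ and $A(w)$, and let $Y_t(w)=0$ otherwise.

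Then $\delta_j$ is $M(B-2)h$ times the average sign, and $N$ signs are revealed. Given $N$ signs, the expected posterior variance of $2\vartheta-1$ is $2m/((2m+1)(2m+N))$. The sum of the hidden signs has posterior variance at least $(M-N)^2$ times that of $2\vartheta-1$. The function $x\mapsto(1-x/M)^2/(2m+x)$ is convex on $[0,M]$, so Jensen's inequality gives

$$r\ge\big(M(B-2)h\big)^2\,\frac{2m}{2m+1}\cdot\frac{(1-\mathbb EN/M)^2}{2m+\mathbb EN}.$$

Here $r\to0$ and $rM\to\infty$. Along any subsequence on which $r\,\mathbb EN$ is bounded, $\mathbb EN/M\to0$. Taking the limit and then letting $m\to\infty$ yields

$$\liminf r\,\mathbb EN\ge(1-2/B)^2.\tag{B.11}$$

*Each visit costs the fast experiment a fixed amount.* By (3.1), there is a real $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\|\hat\varphi\|_1=1$ and $\int\varphi\ge\mathscr C-\epsilon$. Define real functions $\psi_1,\psi_2$ of unit $L^2$ norm by $\hat\psi_1=|\hat\varphi|^{1/2}$ and $\hat\psi_2=\hat\varphi/|\hat\varphi|^{1/2}$. For a two-sided Brownian motion $\mathsf B$, put

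$$\mathsf Z(u)=\int\psi_1(u-y)\,d\mathsf B(y),\qquad\zeta=\int\psi_2(y)\,d\mathsf B(y).$$

Then $\mathsf Z$ is a stationary Gaussian process with variance one. Also $\operatorname{Var}\zeta=1$ and $\operatorname{Cov}(\zeta,\mathsf Z(u))=\varphi(u)$. So $\zeta$ is independent of $(\mathsf Z(u))_{|u|\ge1/2}$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}\Big(\int_{-1/2}^{1/2}\mathsf Z\ \Big|\ (\mathsf Z(u))_{|u|\ge1/2}\Big)\ge\Big(\int\varphi\Big)^2\ge(\mathscr C-\epsilon)^2.\tag{B.12}$$

On each block, let $\theta(t)$ be an independent copy of $(1-\epsilon)\mathsf Z(t/(2h))$. Set $\theta=0$ outside the blocks. Define

$$Y_t(w)=(2w_K(t)-1)\,\theta(t)\,\mathbb 1\{\text{the window of }j\text{ is fully untreated}\}.$$

This function has interaction order $2$, and $\delta_K=2\int\theta$.

Suppose a core contains a time $t_0\in A(W)$. Then $Y_t(W)=0$ throughout $[t_0-h,t_0+h]$, and this interval lies inside the block. Revealing $\theta$ everywhere else can only reduce the posterior variance. By stationarity, (B.12) and independence across blocks, the Bayes risk for $\delta_K$ is at least

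$$4(1-\epsilon)^2(2h)^2(\mathscr C-\epsilon)^2\,\mathbb EN.\tag{B.13}$$

This prior satisfies Assumption 3.4 on the event $\int\theta^2\le1$. The integral is at most an average of $M$ independent, identically distributed variables. Their law does not depend on $h$, their mean is $(1-\epsilon)^2$, and all their moments are finite. The event therefore fails with probability $O(h^q)$ for every $q$.

We may clip $\hat\delta_K$ to $[-2,2]$ without increasing $R_K$. By the Cauchy–Schwarz inequality, the failure event then contributes $o(h^2)=o(\Delta)$ to its Bayes risk. Combining (B.11) and (B.13),

$$\liminf R_K/\Delta\ge16(1-\epsilon)^2(\mathscr C-\epsilon)^2(1-2/B)^2 .$$

Letting $B\to\infty$ and $\epsilon\to0$ completes the proof. ∎
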